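# Approximation of n-Dimensional Dynamical Systems by Continuous Time Recurrent Neural Networks with n + 3 Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Funahashi and Nakamura showed that finite time trajectories of an n-dimensional dynamical system can be approximated by a continuous time recurrent neural network whose size depends on the system and the precision. We prove that, for the logistic sigmoid and n ≥ 2, n + 3 hidden units always suffice. The network has no input, its time constant may be prescribed, and its initial state is an affine function of the initial point. We also prove that n + 1 hidden units do not suffice if the time constant is bounded away from zero, even with arbitrary weights and initial states. For such time constants, the least number of hidden units is therefore n + 2 or n + 3.*

**Keywords**—Approximation, Continuous time recurrent neural network, Hidden unit, Lower bound, Lie bracket, Homoclinic orbit, O-minimality.

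## 1. INTRODUCTION

The size of an approximating network usually grows with the required precision. Funahashi and Nakamura (1993) proved their approximation theorem by replacing the given vector field with a three-layer network and turning each of its hidden units into a recurrent unit. The recurrent network inherits the size of the feedforward one. Later quantitative results follow the same route. For example, Li, Liu, Liverani, and Zuazua (2024) obtain error ε with O(ε⁻²) units for neural differential equations and sufficiently smooth fields.

Approximation with a fixed size is known in other models. Maiorov and Pinkus (1999) obtained it for feedforward networks with a specially constructed sigmoid, while it is impossible for feedforward logistic networks (Yarotsky, 2021). Bournez and Pouly (2020) constructed one polynomial differential equation whose solutions approximate every continuous function of time. Abadie, Hutter, and Bölcskei (2026) approximate a continuous function by running a discrete time recurrent network for a long time. Cuchiero, Larsson, and Teichmann (2020) and Agrachev and Sarychev (2022) showed that a few fixed vector fields can interpolate data and approximate flows, provided that controls are supplied from outside. None of these results bounds the size of an autonomous logistic network which follows a whole flow in real time.

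The goal of this paper is to determine how far the number of hidden units in the theorem of Funahashi and Nakamura can be reduced. For n ≥ 2, the logistic sigmoid, and time constants bounded away from zero, we determine it to within one unit. In our construction, three hidden units generate a train of pulses which is programmed by their initial state. The other n hidden units convert the pulses into motions along two vector fields, whose Lie brackets approximate the given field. The lower bound rests on the fact that n + 1 hidden units leave only one variable undetermined by the history of the outputs.

## 2. THE NETWORK MODEL

We consider networks without input and with a common time constant τ > 0:

$$\frac{d}{dt}\begin{pmatrix}u\\ g\end{pmatrix}=-\frac1\tau\begin{pmatrix}u\\ g\end{pmatrix}+\begin{pmatrix}W_{11}&W_{12}\\ W_{21}&W_{22}\end{pmatrix}\begin{pmatrix}\sigma(u)\\ \sigma(g)\end{pmatrix}.\tag{1}$$

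Here $u\in\mathbf R^n$ and $g\in\mathbf R^N$ are the internal states of the output units and the hidden units. Throughout, $\sigma(x)=1/(1+e^{-x})$ and $\varphi=\sigma'$. Scalar functions act on vectors componentwise, and $|\cdot|$ is the maximum norm.

## 3. THEOREMS ON THE NUMBER OF HIDDEN UNITS

**THEOREM 1.** *Let $n\ge2$, let $K\subset\mathbf R^n$ be compact, and let $\tau,T,L,\varepsilon>0$. There is a network (1) with time constant $\tau$ and $N=n+3$ hidden units which has the following property. For every $F:\mathbf R^n\times[0,T]\to\mathbf R^n$ whose norm and Lipschitz constant are at most $L$, there is $\theta\in\mathbf R^{n+3}$ such that, for every solution of $\dot x=F(x,t)$ with $x(0)\in K$, the initial state*

$$u(0)=x(0),\qquad g(0)=(x(0),0,0,0)+\theta\tag{2}$$

*gives $\max_{0\le t\le T}|x(t)-u(t)|<\varepsilon$.*

Thus one weight matrix serves the whole class of systems. In particular, we obtain the theorems of Funahashi and Nakamura with a fixed size.

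**COROLLARY 1.** *Let $n\ge2$, and let $F$ be a $C^1$ vector field on an open subset of $\mathbf R^n$ containing a compact set $\tilde K$. For any $\tau,T,\varepsilon>0$, one network with time constant $\tau$, $n+3$ hidden units, and initial states (2) approximates within $\varepsilon$ all trajectories which remain in $\tilde K$ on $[0,T]$.*

**COROLLARY 2.** *For $n\ge2$ and any $\tau>0$, every continuous curve $[0,T]\to\mathbf R^n$ is a uniform limit of the states $u(t)$ of networks with time constant $\tau$ and $n+3$ hidden units.*

In the opposite direction, we prove the following.

**THEOREM 2.** *Let $n\ge2$ and $T>0$. There is a trajectory $f:[0,T]\to\mathbf R^n$ of a smooth autonomous system with the following property. For every $\tau_0>0$ there is $\varepsilon>0$ such that*

$$\max_{0\le t\le T}|f(t)-u(t)|\ge\varepsilon$$

*for every network (1) with $\tau\ge\tau_0$ and $N\le n+1$, and every initial state.*

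The condition $\tau\ge\tau_0$ covers both a prescribed time constant and the large time constants used by Funahashi and Nakamura.

## 4. PRELIMINARY 1

We first study a control system. Let $n\ge2$ and $D=\operatorname{diag}(1,\dots,n)$. For an $n\times n$ matrix $P$, set

$$X_1(u)=P\varphi(u),\qquad X_2(u)=PD\varphi(u),$$

and consider

$$\dot u=-u/\tau+c_1(t)X_1(u)+c_2(t)X_2(u).\tag{3}$$

Let $\mathfrak g_P$ be the Lie algebra generated by $X_1$ and $X_2$. Its elements are polynomial in $\sigma(u)$, so they and all their derivatives are bounded.

We use Poincaré's theorem in the following form: an analytic vector field is analytically linearizable near a zero whose eigenvalues are negative and rationally independent (see Arnold, 1983). The use of a contraction to isolate terms of a Taylor series is familiar from the work of Nakai (1994) and Loray and Rebelo (2003).

**LEMMA 1.** *Given finitely many continuous vector fields on a closed ball and $\gamma>0$, there is $P$ such that each field is uniformly within $\gamma$ of an element of $\mathfrak g_P$.*

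*Proof.* Choose a matrix $R$ with zero diagonal, positive off-diagonal entries, and rationally independent row sums. Set $P_{ii}=1$ and $P_{ij}=\mu R_{ij}/(i-j)$ for $i\ne j$. Then $DP-PD=\mu R$, and

$$[X_1,X_2]=P\operatorname{diag}(\varphi'(u))(DP-PD)\varphi(u).$$

As $\mu\to0$, the fields $X_1$ and $[X_1,X_2]/\mu$ converge with all derivatives to

$$X=\varphi(u),\qquad Z=\operatorname{diag}(\varphi'(u))R\varphi(u).$$

Let $\mathfrak g$ be the closure of the Lie algebra generated by $X$ and $Z$, under convergence of all derivatives on compact sets. It is again a Lie algebra, and it suffices to prove that it contains every smooth field.

In the coordinates $y_i=2(u_i+\sinh u_i)$ we have $X=\sum_i\partial/\partial y_i$, and

$$Zy_i=-\tanh(u_i/2)\sum_jR_{ij}\varphi(u_j)=-\nu_iy_i\Big(1-\sum_j\gamma_{ij}y_j^2\Big)+O(|y|^5).$$

Here $\nu_i=\sum_jR_{ij}/32$. All $\gamma_{ij}$ are positive, because $\tanh(u_i/2)$ has a negative cubic coefficient in $y_i$ and $\varphi$ has a nondegenerate maximum at zero.

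Poincaré's theorem gives analytic coordinates $x$ with $Zx_i=-\nu_ix_i$. Comparison of cubic terms gives

$$x_i=y_i+\sum_jb_{ij}y_iy_j^2+O(|y|^4),\qquad b_{ij}=\frac{\nu_i\gamma_{ij}}{2\nu_j}>0.$$

The field $Z$ is bounded, and $u_iZ_i(u)<0$ whenever $u_i\ne0$. Its flow $\Phi_t$ is therefore complete and attracts every point to zero. Hence $x$ extends along the flow to an analytic diffeomorphism of $\mathbf R^n$. Writing $\partial_i=\partial/\partial x_i$, we have

$$X=\sum_i\Big(1+\sum_jb_{ij}(x_j^2+2x_ix_j)+O(|x|^3)\Big)\partial_i.\tag{4}$$

Give the monomial field $x^\alpha\partial_i$ the weight $\alpha-e_i\in\mathbf Z^n$. Let $X^{(k)}$ be the part of weight $k$ in the Taylor series (4). We claim that $X^{(k)}\in\mathfrak g$.

Let $\ell$ be a compactly supported distribution annihilating $\mathfrak g$. The function $\ell(\Phi_t^*X)$ is analytic in $t$. Its derivatives at zero are $\ell((\operatorname{ad}Z)^mX)=0$, so it vanishes identically. For large $t$ it equals the absolutely convergent series

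$$\sum_ke^{-(k\cdot\nu)t}\ell(X^{(k)}).$$

The numbers $k\cdot\nu$ are distinct, and only finitely many lie below any bound. Thus every coefficient vanishes, and the Hahn–Banach theorem proves the claim.

Let $i\ne j$. The weights $-e_i$, $2e_j-e_i$, and $e_j$ show that $\mathfrak g$ contains

$$\partial_i,\qquad x_j^2\partial_i,\qquad 3b_{jj}x_j^2\partial_j+2\sum_{l\ne j}b_{lj}x_lx_j\partial_l.$$

It then contains $x_j\partial_i$ and $[x_i\partial_j,x_j^2\partial_i]=2x_ix_j\partial_i-x_j^2\partial_j$. Since $3b_{jj}+\sum_{l\ne j}b_{lj}>0$, it contains $x_j^2\partial_j$. The identities

$$[x_j^2\partial_j,x_j^m\partial_i]=mx_j^{m+1}\partial_i,\qquad [x_j^m\partial_i,x_i^2\partial_i]=2x_ix_j^m\partial_i,$$

$$[x_j^m\partial_i,x_i\partial_j]=x_j^m\partial_j-mx_ix_j^{m-1}\partial_i$$

give $x_j^m\partial_i$, $x_ix_j^m\partial_i$, and $x_j^m\partial_j$ for all $m$. Finally, for a monomial $a$ not involving $x_i$,

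$$[a\partial_i,x_ix_j^m\partial_i]=ax_j^m\partial_i,\qquad [a\partial_i,x_i^{m+1}\partial_i]=(m+1)ax_i^m\partial_i.$$

Thus $\mathfrak g$ contains all polynomial fields in $x$, and these are dense. Q.E.D.

The next two lemmas are standard in geometric control (cf. Agrachev & Sarychev, 2022). We prove the forms which we need.

**LEMMA 2.** *Given finitely many fields $F$ as in Theorem 1 and $\varepsilon>0$, there is $P$ with the following property. For each $F$ there is a step function $c$ such that the solutions of (3) and of $\dot x=F(x,t)$, from any common point of $K$, differ by less than $\varepsilon$ on $[0,T]$.*

*Proof.* Call $Y\in\mathfrak g_P$ trackable if, for each real $a$, the path $\exp(taY)$, $0\le t\le1$, is a uniform limit of flows of $c_1X_1+c_2X_2$ with step controls. The generators are trackable.

Suppose that $Y$ and $Y'$ are trackable. The composition of their time-$1/m$ flows differs from $\exp((Y+Y')/m)$ by $O(m^{-2})$. The commutator of their time-$m^{-1/2}$ flows differs from $\exp([Y,Y']/m)$ by $O(m^{-3/2})$. During either motion, points move by $O(m^{-1/2})$. Repeating the motion $m$ times shows that sums and brackets are trackable. Hence all of $\mathfrak g_P$ is trackable.

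Take a ball containing the 1-neighborhood of all the trajectories, and divide $[0,T]$ into steps of length $\Delta$. By Lemma 1, choose $P$ and $Y_l\in\mathfrak g_P$ within $\Delta$ of $F(u,l\Delta)+u/\tau$ on this ball.

In step $l$, track $\exp(t\Delta Y_l)$ in a time so short that the term $-u/\tau$ has a negligible effect, and then set $c=0$. The resulting step is

$$u\mapsto e^{-\Delta/\tau}\exp(\Delta Y_l)(u)+O(\Delta^2)=u+\Delta F(u,l\Delta)+O(\Delta^2),$$

and points move by $O(\Delta)$ during it. The constants are independent of $\Delta$ and $Y_l$. The error estimate for Euler's method completes the proof. Q.E.D.

**LEMMA 3.** *Fix $P$. Let two controls $c,c'$ have $L^1$ norms at most $M$, and suppose that $|\int_0^t(c-c')|\le\gamma$ on $[0,T]$. Then their solutions $u,u'$ of (3), from any common point of $K$, differ by at most $C_M\gamma$.*

*Proof.* The total variation of $u'$ is bounded in terms of $M$. Integration by parts therefore bounds $\int_0^t(c_k-c_k')X_k(u')\,ds$ by a constant times $\gamma$. Subtract the two integral equations and apply Gronwall's inequality. Q.E.D.

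## 5. PRELIMINARY 2

We now generate the controls with three units. We begin with a relay system for $y=(\zeta,p,q)$:

$$\dot\zeta=s+p,\qquad \dot p=q+s/2,\qquad \dot q=-p+(\beta-1)s.\tag{5}$$

Here $s=\operatorname{sgn}\zeta$ when $\zeta\ne0$, and $s$ may take any value in $[-1,1]$ when $\zeta=0$. Solutions are absolutely continuous and need not be unique. We write the right side as $J(s,p,q)$, where the linear map $J$ has determinant $\beta$.

We shall choose $\beta$ so that (5) has a homoclinic orbit which spirals into the origin. This is the mechanism of Shilnikov (1965), whose version with sliding was studied by Novaes and Teixeira (2019). Our shooting argument follows the method of Ważewski (1947).

With $s=1$, the solution from $(0,p_0,q_0)$ has

$$\zeta(t)=\zeta_0(t)+p_0\sin t+q_0(1-\cos t),\tag{6}$$

$$\zeta_0(t)=\beta(t-\sin t)+\sin t+(1-\cos t)/2.$$

Let $\beta$ be the least number for which $\zeta_0\ge0$ on $[\pi,2\pi]$. Evaluation at $3\pi/2$, and the inequality $t-\sin t\ge\pi$ on this interval, give

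$$\frac1{16}<\frac1{3\pi+2}\le\beta\le\frac1\pi<\frac13.$$

The first positive zero $t_1$ of $\zeta_0$ lies in $(\pi,2\pi)$ and is a local minimum. The identity $(\dot\zeta_0-\beta)^2+\ddot\zeta_0^2=(1-\beta)^2+1/4$ gives

$$v_1:=\ddot\zeta_0(t_1)=\sqrt{5/4-2\beta}\le9/8-\beta.$$

A solution *slides* when $\zeta=0$ and $s=-p$. Then

$$\ddot p+\dot p/2+\beta p=0,\tag{7}$$

whose characteristic roots are $-1/4\pm i\omega$, with $\omega=\sqrt{\beta-1/16}$.

**LEMMA 4.** *The solution which leaves the origin with $s=1$ can slide forever from time $t_1$. For $t>t_1$ it satisfies $-1<p\le 8/(3e)<1$.*

*Proof.* We solve (7) from $p=-1$, $\dot p=v_1$. Until $p$ first vanishes, $\dot p$ is positive. If $\dot p\ge2/3$ throughout this period, then $\int|p|\,dt\le3/4$, and the final velocity is at most $v_1-1/2+3\beta/4<2/3$. This is a contradiction.

Thus $\dot p$ falls below $2/3$. It stays below during this period, since $\ddot p<0$ when $\dot p=2/3$ and $|p|\le1$. At time $r$ after the first zero of $p$, we therefore have $|p|\le\frac23re^{-r/4}\le8/(3e)$. Q.E.D.

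We call this solution the *pulse* $y_*(t)$, $t\ge0$. It decays like $e^{-t/4}$, and $-y_*$ is also a solution. Let $\mathcal B=\{|y|\le1+\sup|y_*|\}$.

A *$\delta$-perturbation* is a smooth autonomous system which on $\mathcal B$ equals (5) with $s=\tanh(\zeta/\delta)$, up to a term of norm at most $\sqrt\delta$. We shall use the following compactness property. As $\delta\to0$, solutions in $\mathcal B$ on a bounded time interval have a subsequence converging uniformly to a solution of (5). This follows from the Arzelà–Ascoli theorem and the weak-* compactness of the functions $s$.

**LEMMA 5.** *For every $\gamma>0$ there is $d_-$ such that, for each $d_+\ge d_-$ and all sufficiently small $\delta$, every $\delta$-perturbation has the following property. For any finite sequence of signs $\epsilon_k$ and numbers $d_k\in[d_-,d_+]$, there are a solution $y$ in $\mathcal B$ and times $0=T_0<T_1<\cdots$ with*

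$$0\le T_{k+1}-T_k-d_k\le\frac{2\pi}\omega,\qquad \int_{T_k}^{T_{k+1}}|y(t)-\epsilon_ky_*(t-T_k)|\,dt\le\gamma.\tag{8}$$

*The bound on $\delta$ does not depend on the length of the sequence.*

*Proof.*

*Step 1. Solutions of the relay system.* Fix a small $\eta>0$. Let $y_\eta$ be the first point of the pulse with $\zeta=\eta$, and let $U$ be a closed ball about it of radius $\rho$, much smaller than $\eta$.

For $y\in U$, follow the linear system $s=1$ from $y$, and let $m(y)$ be the value of $\zeta$ at its nondegenerate local minimum near time $t_1$. The function $m$ is continuous. Choose $t_0$ shortly before this minimum, so that $0<\zeta(t_0)<\eta$ for all $y\in U$. For a solution starting in $U$, define its *exit time* $t_e$ as the first $t\ge t_0$ with $|\zeta(t)|=\eta$.

The solutions of (5) from $y\in U$ are as follows.

- If $m(y)>0$, the solution stays in $\zeta>0$ and exits upward before time $t_1+1$.
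- If $m(y)<0$, it crosses $\zeta=0$ with $p<-1$ and exits downward before time $t_1+1$.
- If $m(y)=0$, it touches $\zeta=0$ within $O(\rho)$ of $y_*(t_1)$ and slides for some time $r\in[0,\infty]$. If $r$ is finite, it then departs in either direction and exits before time $t_1+r+1$.

To check the last case, note that near the touching point, as long as $\zeta\ge0$, we have almost everywhere $s=1$ or $s=-p\approx1$. Hence $\dot p\approx v_1>0$, and $p$ enters $(-1,1)$. By Lemma 4 it stays there while the solution slides. After departure, $\dot\zeta$ has the sign of $\zeta$ until the exit, provided that $\eta$ is small. In particular, all exits are transversal.

*Step 2. Late exits.* Suppose that $t_e$ is large and finite. Then $r=t_e-t_1+O(\eta)$, and the departure point $(0,p_0,q_0)$ has size $O(e^{-r/4})$. Thus the exit point $y_e$ lies in the interior of $\pm U$, according to the direction of exit. Since sliding is linear and exponentially stable,

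$$\int_0^{t_e}|y(t)-y_*(t)|\,dt=O(\eta),\tag{9}$$

uniformly in $t_e$. By (6),

$$m(\pm y_e)=\pm\big(p_0\sin t_1+q_0(1-\cos t_1)\big)+O(e^{-r/2}).$$

The linear form on the right is nonzero. It follows from (7) that, for fixed constants $A>0$ and $\psi$,

$$e^{r/4}m(\pm y_e)=\pm A\cos(\omega t_e+\psi)+O(\eta).\tag{10}$$

Choose $\eta$ so that (9) is below $\gamma/2$ and the error in (10) is below $A/2$. Choose $d_->t_1+2$ so that these statements hold for $t_e\ge d_-$.

Each interval $[d,d+2\pi/\omega]$ with $d\in[d_-,d_+]$ contains times $t'<t''$ at which the cosine has modulus one and opposite signs. For either direction of exit, $m(\pm y_e)$ has opposite signs for $t_e=t'$ and $t_e=t''$. Its modulus there exceeds $2\mu$, for some $\mu>0$ independent of $d$.

*Step 3. Shooting.* Put $d_*=d_++2\pi/\omega+1$. Because the relay solutions exit transversally, exit times and exit points pass to uniform limits. The compactness property therefore gives the following facts for all $\delta$-perturbations with small $\delta$.

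(a) Solutions from $U$ remain in $\mathcal B$ until time $\min(t_e,d_*)$. Exits up to time $d_*$ are transversal. Hence $\min(t_e,d_*)$ is continuous on $U$, and the exit point is continuous where $t_e<d_*$.

(b) Points with $m\ge\mu$ exit upward, and points with $m\le-\mu$ exit downward, before time $d_-$.

(c) If $t_e\in[t',t'']$, then $y_e\in\pm U$ and the integral (9) is at most $\gamma$. For $t_e=t'$ and $t_e=t''$, the values $m(\pm y_e)$ have the opposite signs found in Step 2 and modulus at least $\mu$.

Call a path in $U$ *crossing* if $m\ge\mu$ at one end and $m\le-\mu$ at the other. By symmetry, the same definitions and facts apply to $-U$.

Take a crossing path and a desired direction of exit. Move along the path from the end which exits in that direction. By (a) and (b), the exit time reaches $d_*$ before the direction can change. Hence there is a subpath with the desired direction on which $t_e$ stays in $[t',t'']$ and runs from $t'$ to $t''$. By (c), its exit points form a crossing path in $\pm U$.

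Start with a crossing path in $\epsilon_0U$, which exists for small $\mu$ because $\partial m/\partial\zeta=1$. Repeat the selection with $d=d_k$ and direction $\epsilon_{k+1}$. Any point of the last of the nested subpaths gives (8). Q.E.D.

**LEMMA 6.** *Fix $P$, $\varepsilon>0$, and finitely many step controls $w$. There are a three-unit network $\dot z=-z/\tau+W_0\sigma(z)$, a linear map $E:\mathbf R^3\to\mathbf R^2$, and $b\in\mathbf R^2$ with the following property. For each $w$ there is $z(0)$ such that the controls $w$ and*

$$c(t)=Ez(t)-e^{-t/\tau}b\tag{11}$$

*give solutions of (3) which differ by less than $\varepsilon$ on $[0,T]$, from every common point of $K$.*

*Proof.*

*Step 1. The network.* Set $\xi_i=q-a_ip$ for $i=1,2$, and $Q(y)=\xi_1^2/a_1-\xi_2^2/a_2$. Take $a_2=1$ and $a_1>1$ so large that the second of the integrals

$$I_1=\int_0^\infty\zeta(y_*(t))\,dt,\qquad I_2=\int_0^\infty Q(y_*(t))\,dt$$

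is positive. The first is positive as well.

For small $\delta$ and large $\Lambda$, put

$$k_i=\delta^{-1}+a_i,\qquad r_i=a_i(\delta^{-1}+1/2)-\beta,\qquad L_i=\tau\Lambda r_i/k_i.$$

Introduce the coordinates

$$z_0=2\zeta/\delta,\qquad z_i=\xi_i/k_i-L_i\quad(i=1,2).$$

Define $s=2\sigma(z_0)-1=\tanh(\zeta/\delta)$, and define $\tilde p,\tilde q$ by

$$\tilde q-a_i\tilde p=\tilde\xi_i:=k_i\big(e^{L_i}\sigma(z_i)-1\big).$$

We claim that the system

$$\dot y=-y/\tau+\Lambda J(s,\tilde p,\tilde q)\tag{12}$$

is a network without input in the coordinates $z$. Indeed, $(s,\tilde p,\tilde q)+(1,-1,\delta^{-1})$ is linear in $\sigma(z)$. The vector $-J(1,-1,\delta^{-1})$ has $(\zeta,\xi_1,\xi_2)$-coordinates $(0,r_1,r_2)$. The resulting constant terms are absorbed by the identity $(-\xi_i/\tau+\Lambda r_i)/k_i=-z_i/\tau$.

For fixed $\delta$, we have $L_i\to\infty$ as $\Lambda\to\infty$, so $\tilde\xi_i\to k_i(e^{\xi_i/k_i}-1)$ uniformly on $\mathcal B$. Thus, for all sufficiently large $\Lambda$,

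$$\tilde\xi_i=\xi_i+\delta\xi_i^2/2+O(\delta^2).\tag{13}$$

In particular, (12) is a $\delta$-perturbation in the time $\Lambda t$.

*Step 2. The signals.* Since $k_iL_i/r_i$ is independent of $i$, the function

$$\chi=2\delta^{-2}(\xi_2/r_2-\xi_1/r_1)$$

is linear in $z$. Let $\tilde\chi$ be the same expression in $\tilde\xi_1,\tilde\xi_2$. By (13),

$$\chi-\tilde\chi=Q(y)+O(\delta).\tag{14}$$

By (12) and the invertibility of $J$, $\tilde\chi$ is a linear function of $\Lambda^{-1}(\dot y+y/\tau)$. For fixed $\delta$, its integral over any subinterval of $[0,T]$ is therefore $O(1/\Lambda)$ along solutions in $\mathcal B$.

For a gain $G>0$, define

$$Ez=\frac G2\Big(\frac\chi{I_2}+\frac\zeta{I_1},\ \frac\chi{I_2}-\frac\zeta{I_1}\Big).$$

Let $S(t)$ be the same expression with $\chi-\tilde\chi$ in place of $\chi$. If $\chi$ is replaced by $Q$, an exact positive pulse, run at speed $\Lambda$, contributes $(G/\Lambda)(1,0)$ to the time integral. An exact negative pulse contributes $(G/\Lambda)(0,1)$.

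*Step 3. The schedule.* Choose $b$ so that both components of $\bar w=w+e^{-t/\tau}b$ are at least 1 on $[0,T]$. Extend $\bar w$ by a constant beyond $T$. Define times $t^{(k)}$ by

$$\int_0^{t^{(k)}}(\bar w_1+\bar w_2)\,dt=kG/\Lambda,$$

until $T+1$ is passed, and set $d_k=\Lambda(t^{(k+1)}-t^{(k)})$. These numbers lie between two fixed positive multiples of $G$. Choose the signs so that exactly $\lfloor(\Lambda/G)\int_0^{t^{(k)}}\bar w_1\,dt\rfloor$ of the first $k$ are positive.

Choose successively $\gamma$ small, $G$ large, $\delta$ small, and $\Lambda$ large, and apply Lemma 5. There are $O(\Lambda/G)$ pulses, so $T_k/\Lambda=t^{(k)}+O(1/G)$. By (8), (14), and the exponential decay of $y_*$,

$$\|S\|_{L^1}\le C,\qquad \Big|\int_0^t(S-\bar w)\Big|\le C\Big(\gamma+\frac1G+G\delta+\frac G\Lambda\Big)$$

on $[0,T]$, where $C$ is independent of the four parameters. By Lemma 3, the controls $S-e^{-t/\tau}b$ and $w$ give solutions within $\varepsilon/2$.

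Finally, $Ez$ and $S$ are bounded independently of $\Lambda$, and their primitives differ by $O(1/\Lambda)$ for fixed $G$ and $\delta$. A second application of Lemma 3 proves the assertion for large $\Lambda$. All parameters can be chosen in common for finitely many $w$. Q.E.D.

## 6. PROOF OF THE THEOREMS

*Proof of Theorem 1.*

*Step 1.* All trajectories in question stay in one ball. By the Arzelà–Ascoli theorem and Gronwall's inequality, there are finitely many fields of the given class whose flows approximate every flow of the class within $\varepsilon/4$ on $K\times[0,T]$. Apply Lemmas 2 and 6 to these fields, each with error $\varepsilon/4$. We obtain common $P,W_0,E,b$, and one initial state $z(0)$ for each field.

*Step 2.* Define $H:\mathbf R^2\to\mathbf R^n$ by $(Hc)_i=c_1+ic_2$. For $\kappa>0$, consider the network with hidden state $g=(h,z)\in\mathbf R^n\times\mathbf R^3$:

$$\begin{aligned}
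\dot u&=-u/\tau+\kappa^{-1}P\big(\sigma(h)-\sigma(u)\big),\\
\dot h&=-h/\tau+\kappa^{-1}P\big(\sigma(h)-\sigma(u)\big)+\kappa HEW_0\sigma(z),\\
\dot z&=-z/\tau+W_0\sigma(z).
\end{aligned}\tag{15}$$

Set $u(0)=x(0)$ and $h(0)=x(0)+\kappa Hc(0)$, with $c$ given by (11). This initial state has the form (2).

*Step 3.* Since $\dot c=-c/\tau+EW_0\sigma(z)$, subtraction of the first two equations gives $h-u=\kappa Hc$ at all times. Taylor's formula yields

$$\dot u=-u/\tau+c_1X_1(u)+c_2X_2(u)+O(\kappa).$$

The finitely many controls $c$ are bounded and independent of $\kappa$. For small $\kappa$, Gronwall's inequality puts $u$ within $\varepsilon/4$ of the solution of (3). Adding the four errors proves the theorem. Q.E.D.

*Proof of Corollary 1.* The restriction of $F$ to $\tilde K$ is Lipschitz. Extend it to a bounded Lipschitz field on $\mathbf R^n$ and apply Theorem 1 with $K=\tilde K$. Q.E.D.

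*Proof of Corollary 2.* Approximate the curve by a smooth curve $f$, and apply Theorem 1 to $F(x,t)=\dot f(t)$ and $K=\{f(0)\}$. Q.E.D.

*Proof of Theorem 2.*

"Definable" will mean definable in the real field with exponentiation, which is o-minimal (Wilkie, 1996). We use the following facts (van den Dries, 1998). Finitely many definable sets admit a compatible finite cylindrical decomposition into $C^1$ cells. The dimension of a definable set does not increase under definable maps or closure. It is at most the dimension of a projection plus the largest dimension of a fiber.

*Step 1. Reduction to one extra variable.* Suppose that a network approximates a curve with error less than $\varepsilon$. By adding units and perturbing the weights, we may assume that $N=n+1$ and that $W_{12}$ has rank $n$. Put $\lambda=1/\tau$ and

$$Y(t)=\int_0^te^{-\lambda(t-s)}\sigma(u(s))\,ds,\qquad V(t)=\int_0^te^{-\lambda(t-s)}\sigma(g(s))\,ds.$$

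Then

$$u=e^{-\lambda t}u(0)+W_{11}Y+W_{12}V,\qquad g=e^{-\lambda t}g(0)+W_{21}Y+W_{22}V.$$

Choose a scalar linear function $z$ of $V$ such that $(W_{12}V,z)$ determines $V$. Then $g$ is a linear function of $(e^{-\lambda t},u,Y,z)$.

Consequently, with $\xi=(t,u,Y)\in\mathbf R^{2n+1}$, the pair $(\xi,z)$ solves an autonomous analytic differential equation. These equations belong to one definable family with parameter $a\in\mathbf R^k$, where $k$ depends only on $n$. The parameter accounts for the weights, the time constant, and the initial state. We write $U_a(\xi,z)\in\mathbf R^2$ for the components which give $(\dot u_1,\dot u_2)$.

*Step 2. A bound on oscillation.* Introduce a constant vector $v\in\mathbf R^2$. Decompose $(a,\xi,v,z)$-space compatibly with the signs of the two components of $U_a-v$. For fixed $a$, each open cell in $(\xi,v)$-space carries at most $M$ graphs $z=\psi_j(\xi,v)$ of class $C^1$. The signs are constant on each graph and on each of the bands which the graphs cut out. The number $M$ is independent of $a$.

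The derivative of $z-\psi_j$ along the differential equation, evaluated on the graph, is a definable function of $(a,\xi,v)$. Refine the decomposition of the base so that each such function has constant sign on each cell. Let $S_a\subset\mathbf R^{2n+3}$ be the union of the resulting nonopen cells in $(\xi,v)$-space and the set

$$\{(\xi,U_a(\xi,z)):\xi\in\mathbf R^{2n+1},\ z\in\mathbf R\}.\tag{16}$$

The sets $S_a$ form a definable family, and $\dim S_a\le2n+2$.

Suppose that $(\xi(t),v)$ avoids $S_a$ on a time interval. It then stays in one open cell. If the derivative attached to a graph has a strict sign, the solution meets that graph at most once. If it vanishes, the field is tangent to the graph, and by uniqueness the solution lies on it always or never. Hence *the signs of $\dot u_1-v_1$ and $\dot u_2-v_2$ change at no more than $M$ times in this interval.*

*Step 3. Choice of the curve.* We count parameters, in the manner of Sontag (1997). Let $m=k+2$, and let $\Sigma$ be the closure of $\bigcup_a(S_a)^m$. Then

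$$\dim\Sigma\le k+m(2n+2)=m(2n+3)-2.$$

Consider polynomial maps $\Pi:[0,T]\to(0,1)^n$ of degree at most $3m$ with $\dot\Pi_1>0$. Their coefficients form a nonempty open set. Put $f=\sigma^{-1}(\Pi)$ and

$$q_\lambda(t)=\Big(t,\ f(t),\ \int_0^te^{-\lambda(t-s)}\Pi(s)\,ds,\ \dot f_1(t),\ \dot f_2(t)\Big).$$

The integral is elementary, so this expression is definable in $(\Pi,\lambda,t)$.

For fixed $\lambda\ge0$, the map

$$(\Pi,t_1,\dots,t_m)\mapsto(q_\lambda(t_1),\dots,q_\lambda(t_m)),\qquad 0<t_1<\dots<t_m<T,$$

is a submersion. To see this, vary $\Pi$ by $\dot R+\lambda R$, where $R$ is a polynomial map of degree at most $3m$ with $R(0)=0$. The integral varies by $R$. Hermite interpolation prescribes $R,\dot R,\ddot R$ at every $t_j$, and hence the variations of the integral, of $f$, and of $\dot f$.

The inverse image of $\Sigma$ therefore has codimension at least two for each $\lambda$. The union of these inverse images over $\lambda\ge0$ has codimension at least one. Fix $(\Pi,t_1,\dots,t_m)$ outside this union. Since $\dot f_1>0$, the curve $f$ is a trajectory of a smooth extension of the field $x\mapsto\dot f(f_1^{-1}(x_1))$.

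*Step 4. The contradiction.* Fix $\tau_0$. By compactness there is $\gamma>0$ such that $(q_\lambda(t_j))_j$ has distance greater than $3\gamma$ from $\Sigma$ for all $\lambda\in[0,1/\tau_0]$. Thus, for any network with $\tau\ge\tau_0$, there is $j$ such that the cube of radius $3\gamma$ about $q_\lambda(t_j)$ misses $S_a$.

Take an interval about $t_j$, of a length $l>0$ independent of the network, on which $|q_\lambda(t)-q_\lambda(t_j)|<\gamma/2$. Suppose that $|u-f|<\varepsilon$ on $[0,T]$. Then $Y$ differs from the integral in $q_\lambda$ by at most $T\varepsilon$. For small $\varepsilon$, both curves

$$(\xi(t),v^\pm),\qquad v^\pm=(\dot f_1(t_j),\dot f_2(t_j))\pm(\gamma,\gamma),$$

stay in the cube on this interval.

By Step 2, there is a subinterval of length at least $l/(2M+1)$ on which all four functions $\dot u_i-v_i^\pm$ have constant signs. The mean of $\dot u_i$ there differs from $\dot f_i(t_j)$ by at most

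$$\gamma/2+2\varepsilon(2M+1)/l.$$

For $\varepsilon$ below a bound independent of the network, this is less than $\gamma$. The constant signs must then be those for which $v_i^-<\dot u_i<v_i^+$. Hence $(\xi,\dot u_1,\dot u_2)$ lies in the cube. By (16) it also lies in $S_a$, which is a contradiction. Q.E.D.

REMARKS. At least $n$ hidden units are necessary even if $\tau$ may tend to zero. If $N<n$, a nonzero row vector annihilates $W_{12}$, and (1) gives a nontrivial linear relation among the $3n$ functions $\dot u_i,u_i,\sigma(u_i)$. After its coefficients are normalized, such a relation passes to uniform limits of $u$ in the sense of distributions. A trajectory for which these $3n$ functions are independent therefore cannot be approximated.

Unlike the network of Funahashi and Nakamura, (15) has connections leaving the output units. Its weights are large, and the initial state of its last three units must be specified very precisely. We claim no robustness to noise.

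## 7. CONCLUSIONS

We proved that, for the logistic sigmoid and $n\ge2$, the approximation theorems of Funahashi and Nakamura hold with $n+3$ hidden units, for every precision, finite time interval, and time constant. The initial state remains affine in the initial point. We also proved that $n+1$ hidden units are insufficient when the time constant is bounded away from zero.

We have not decided whether $n+2$ hidden units suffice. In that case the reduction used for Theorem 2 leaves two extra variables, which can oscillate, so our bound on sign changes no longer applies.
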